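# Online Stochastic Gradient Descent Solves Non-smooth Phase Retrieval from All Initializations at Once, in Θ(d²) Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online stochastic gradient descent (SGD) on the amplitude loss is known to solve real phase retrieval in $O(d\log d)$ steps from any bounded starting point fixed before the data are drawn. We ask what happens if an adversary chooses the starting point after reading the whole data stream. For a smooth loss, the adversary can defeat any number of steps. For the amplitude loss, we prove that almost surely SGD converges from every point of $\mathbb R^d$, and that the slowest point of the unit ball needs $\Theta(d^2)$ steps. We also determine the exact effect of a small perturbation. If the adversary may move a random initialization by $\epsilon=o(1)$, convergence sets in abruptly at step
$$\frac{\pi}{4-\pi}\Big(\tfrac12\,d\log d+3(\epsilon^2/2)^{1/3}d^2\Big).$$
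The proof shows that the discontinuities of the update break a ball into finitely many pieces, which then behave like independent runs.

## 1 Introduction

In real phase retrieval one observes magnitudes $b_k=|\langle a_k,x^*\rangle|$, $k=0,1,\dots$, and seeks $x^*\in\mathbb R^d$ up to sign. Online SGD on the amplitude loss $\frac12(|\langle a_k,x\rangle|-b_k)^2$, with step size $1/d$, is the iteration
$$x_{k+1}=x_k+\frac1d\big(\operatorname{sign}(\langle a_k,x_k\rangle)\,b_k-\langle a_k,x_k\rangle\big)a_k. \tag{1.1}$$
When $\|a_k\|^2=d$, this is the randomized Kaczmarz method, which moves to the nearest solution of the $k$-th equation.

Tan and Vershynin [17] proved that (1.1) converges from an arbitrary initialization after $O(d\log d)$ steps. There, "arbitrary" means fixed before the data. This matters, because a point on the equator $\{x\perp x^*\}$ is moved off it only by sampling noise. We exchange the quantifiers: *does one data stream work for all initializations, and how long must it be?*

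For a smooth loss, no length suffices. If the loss is $C^1$ and even in $x$, the $k$-th iterate is a continuous odd function of the starting point. So for every data stream and every $k$, some unit vector has its $k$-th iterate exactly orthogonal to $x^*$. The update (1.1) is discontinuous, and we show that this removes the obstruction.

### 1.1 Main Results

**Assumption 1.1.** The $a_k$ are independent and uniform on $\sqrt d\,\mathbb S^{d-1}$, the measurements are noiseless, $\|x^*\|=1$, and $\operatorname{sign}(0)=1$.

Let $\Phi_k(x)$ be the $k$-th iterate of (1.1) started at $x$, and let $\Psi(x)=\min_\pm\|x\pm x^*\|^2$.

**Theorem 1.2 (All initializations at once).** *There are universal constants $C,c>0$ such that for $d\ge C$ and $R\ge1$, the following hold with probability at least $1-e^{-cd}$.*

*(a) With $T=C(d^2+d\log R)$,*
$$\sup_{\|x\|\le R}\Psi(\Phi_k(x))\le e^{-(k-T)/5d}\qquad\text{for all }k\ge T.$$

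*(b) Some unit vector $x$ satisfies $|\langle\Phi_k(x),x^*\rangle|\le0.01$ for all $k\le cd^2$.*

*Moreover, almost surely $\Psi(\Phi_k(x))\to0$ for every $x\in\mathbb R^d$, uniformly on bounded sets.*

The second theorem describes the passage from $d\log d$ to $d^2$, with exact constants.

**Theorem 1.3 (Sharp threshold).** *Let $d\to\infty$ and $0\le\epsilon=\epsilon_d\to0$. Let $\bar x$ be a deterministic unit vector with $\langle\bar x,x^*\rangle=O(d^{-1/2})$, and put*
$$T_\epsilon=\frac{\pi}{4-\pi}\Big(\tfrac12\,d\log d+3(\epsilon^2/2)^{1/3}d^2\Big).$$
*For every fixed $\delta\in(0,1)$, the following hold with probability tending to one.*

*(a) Every $x$ with $\|x-\bar x\|\le\epsilon$ satisfies $\Psi(\Phi_k(x))\le\delta$ for all $k\ge(1+\delta)T_\epsilon$.*

*(b) Some $x$ with $\|x-\bar x\|\le\epsilon$ satisfies $|\langle\Phi_k(x),x^*\rangle|\le\delta$ for all $k\le(1-\delta)T_\epsilon$.*

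By conditioning, the theorem also applies to a uniformly random $\bar x$. A data-dependent perturbation therefore changes the running time at leading order as soon as its size reaches the order $(\log d/d)^{3/2}$. One of size $d^{-1/2}$ already forces order $d^{5/3}$ steps.

### 1.2 Related Work

#### 1.2.1 Phase retrieval

The Kaczmarz method for phase retrieval was studied by Wei [18], and local convergence was proved in [11, 16]. The closest work to ours is [17]. We take from it the state variables for one trajectory and their drift.

Escape times of online SGD from a data-independent start are studied further in [1, 3, 7]. At $\epsilon=0$, the constant in Theorem 1.3 is the one predicted by the diffusion approximation of [17], and our contribution is the dependence on $\epsilon$. Randomly initialized methods that reuse data are analyzed in [5, 6, 13]. We know of no earlier global convergence result for this iteration that lets the starting point depend on the entire ordered stream.

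#### 1.2.2 Saddle points

The analyses in [10, 12] couple two runs through common noise to show that the set of slow starting points near a saddle is thin. For (1.1), we show that this set eventually becomes empty, and we determine when.

#### 1.2.3 Random dynamics and branching processes

Synchronization by common noise is studied for a smooth flow with the same sign symmetry in [9]. Our maps contract infinitesimal perturbations but amplify finite ones. Physicists call this *stable chaos* [15].

Our counting uses the change of measure of Lyons, Pemantle and Peres [14]. It also uses an idea from directed polymers: the gap between $\log Z$ and $\log\mathbb EZ$, for a partition function $Z$, is governed by the overlap of two replicas [4, 8].

### 1.3 Notation

We write $t_-=\max(-t,0)$ and $\mathcal F_k=\sigma(a_0,\dots,a_{k-1})$. "W.h.p." means with probability tending to one. Constants $C,c>0$ may depend on previously fixed parameters unless called universal, and $d$ is large in terms of those parameters. We write $o_\eta$ for a quantity that tends to zero uniformly as $(\eta,1/d)\to0$.

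Let $a$ be a generic sampling vector and $\zeta$ one of its coordinates. We use the following standard facts. Marginals of $a$ in at most three dimensions have densities bounded by $Ce^{-0.45\|t\|^2}$, and these converge locally uniformly to the Gaussian density. The density of $\zeta$ is at most $(2\pi)^{-1/2}$. Finally, set
$$\lambda=\frac4\pi-1\approx0.273,\qquad \varsigma^2=4-\frac8\pi\approx1.454 .$$

## 2 Outline of proof

### 2.1 A state space for two trajectories

For a point $x$, put
$$r=\|x\|,\qquad s=\langle x,x^*\rangle,\qquad y=r^2-1,\qquad \xi=\sqrt d\,s .$$
Let $\mathcal E(\eta)=\{x:|s|\le\eta,\ |y|\le\eta\}$, a neighborhood of the unit equator. Given a second point $x'$, put
$$q=\langle x,x'\rangle,\qquad G=\|x\wedge x'\|^2=r^2r'^2-q^2=r^2r'^2\sin^2\phi,$$
where $\phi\in[0,\pi/2]$ is the angle between the two lines.

Write $u=\langle a,x^*\rangle$ and $g=\langle a,x\rangle$. A step with sign $\sigma\in\{\pm1\}$ sends $x$ to $x^+=x+(\sigma|u|-g)a/d$. The algorithm uses the *natural* sign $\sigma=\operatorname{sign}(g)$. Let $\beta=(\sigma|u|-g)u$. Primes refer to $x'$, which is updated with the same $a$.

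**Lemma 2.1 (One step).** *Let $\Pi$ be the projection onto a two-dimensional subspace containing $x$ and $x'$. For any signs,*
$$y^+=y+\frac{u^2-g^2}d,\qquad s^+=s+\frac\beta d,\qquad q^+=q+\frac{\sigma\sigma'u^2-gg'}d, \tag{2.1}$$
$$G^+\ge\Big(1-\frac{\|\Pi a\|^2}d\Big)\Big(G+\frac{u^2}d\|\sigma x-\sigma'x'\|^2\Big). \tag{2.2}$$

**Lemma 2.2 (Drift).** *Use natural signs. For $x\neq 0$ we have $\mathbb E\beta=F(s/r)-s$, where $F(t)=\frac2\pi(\arcsin t+t\sqrt{1-t^2})$. For $x,x'\in\mathcal E(\eta)$,*
$$\mathbb E\beta=(\lambda+o_\eta)s,\qquad \mathbb E\beta^2=\varsigma^2+o_\eta,\qquad d\,\mathbb E(q^+-q)=\tfrac2\pi\arcsin\tfrac q{rr'}-q+o_\eta .$$
*If also $|q|\le\eta$, then $\mathbb E\beta\beta'=o_\eta$.*

Both lemmas are proved in Appendix A.

### 2.2 Itineraries

The *itinerary* of a starting point is the sequence of signs used by its run. Fix a center $\bar x$. For any sign sequence $\sigma$, let $x_k^\sigma$ be the trajectory from $\bar x$ that is forced to use $\sigma$. Its *margins* are $m_k^\sigma=\sigma_k\langle a_k,x_k^\sigma\rangle$. Put
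$$P_k=I-a_ka_k^{\mathsf T}/d,\qquad M_k=P_{k-1}\cdots P_0,\qquad w_k=M_k^{\mathsf T}a_k .$$
If $\bar x+h$ has itinerary $\sigma$, then by induction
$$\Phi_k(\bar x+h)=x_k^\sigma+M_kh\qquad\text{and}\qquad m_k^\sigma+\sigma_k\langle w_k,h\rangle\ge0 . \tag{2.3}$$
In particular, $(m_k^\sigma)_-\le|\langle w_k,h\rangle|$. Conversely, if the inequalities in (2.3) are strict for $k<n$, the itinerary of $\bar x+h$ begins with $\sigma_0,\dots,\sigma_{n-1}$.

Since $\|M_{k+1}h\|^2=\|M_kh\|^2-\langle w_k,h\rangle^2/d$, we also have
$$\sum_{k\ge j}\langle w_k,h\rangle^2\le d\|M_jh\|^2 . \tag{2.4}$$

**Lemma 2.3 (Products of projections).**

*(i) We have $\mathbb E\|M_k\|^d\le10^de^{-0.34k}$. With probability $1-e^{-cd}$, $\|M_k\|\le30e^{-k/3d}$ for all $k$. On that event, for all $h$ and all integers $L\ge0$,*
$$\sum_{k\ge Ld}e^{0.6k/d}\langle w_k,h\rangle^2\le Ce^{-L/15}d\|h\|^2, \tag{2.5}$$
*with $C$ universal.*

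*(ii) Let $\hat w_k=e^{k/2d}w_k/\sqrt d$. Given $L$ and $\delta>0$, there is $\kappa>0$ such that with probability $1-e^{-cd}$, every $\mu$ with at most $\kappa d$ nonzero entries satisfies*
$$(1-\delta)\|\mu\|\le\Big\|\sum_{k<Ld}\mu_k\hat w_k\Big\|\le(1+\delta)\|\mu\| .$$

The proof is in Appendix B.

### 2.3 A heuristic derivation of the threshold

Near the equator, and in time $t=k/d$, the variable $\xi$ resembles a diffusion with drift $\lambda\xi$. It stays bounded until time $t$ with probability about $e^{-\lambda t}$, and then needs time $\frac1{2\lambda}\log d$ to reach order $\sqrt d$. So the slowest of $N$ independent runs leaves the equator near step
$$\frac d\lambda\Big(\log N+\frac12\log d\Big).$$

Points with the same itinerary merge, by (2.3), so $N$ should be the number of itineraries in the ball. Reversing the sign at step $k$ uses $g^2/\|w_k\|^2\approx g^2e^{k/d}/d$ of the budget $\epsilon^2$. Counting with a Lagrange multiplier $d/2\tau^2$ suggests
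$$\log N\approx\min_{\tau>0}\Big(\frac{d\epsilon^2}{2\tau^2}+\sum_k\tau e^{-k/2d}\Big)\approx3\Lambda,$$
where from now on
$$\tau=(\epsilon^2/2)^{1/3},\qquad \Lambda=d\tau=\frac{d\epsilon^2}{2\tau^2}. \tag{2.6}$$
This gives $T_\epsilon=\frac d\lambda(3\Lambda+\frac12\log d)$. The main difficulty is that all the runs see the same data and are not independent.

### 2.4 Plan for the remaining sections

Sections 3 and 4 prove the upper bounds. The lower bounds have four phases:

1. The ball breaks into about $e^{3\Lambda}$ pieces (Section 5).
2. These pieces become nearly orthogonal (Section 6).
3. Their number near the equator decays at rate at most about $\lambda$ (Section 6).
4. A last survivor leaves the equator (Section 7).

## 3 Uniform convergence and proof of Theorem 1.2(a)

We need a bound for one trajectory that has the exact exponential rate and survives a union bound over itineraries.

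**Lemma 3.1 (Lyapunov function).** *Fix $0<\lambda'<\lambda$. There is a function $V$ on $\mathbb R^d\setminus\{0\}$ with the following properties.*

*(i) $c\,d^{-1/2}\Psi\le V\le Cr^2+\sqrt d\,y^2$.*

*(ii) With the natural sign, $\mathbb EV(x^+)\le(1-\lambda'/d)V(x)$.*

*(iii) With the opposite sign, for $r\le2$ and any $t>0$,*
$$\mathbb E\big[e^{-(g/r)^2/2t^2}V(x^+)\big]\le t\big((1+Cd^{-1/2})V(x)+C/d\big).$$

The proof is in Appendix C. Since $\|x^+\|\ge|u|/\sqrt d$, almost surely no step lands at the origin.

**Lemma 3.2 (Number of itineraries).** *For each $R_0$ there is $C_1$ such that, for every $n\le d^3$, with probability $1-e^{-cd}$ the ball $\|x-x^*\|\le R_0$ has at most $e^{C_1d}$ itineraries of length $n$.*

*Proof.* Take $\bar x=x^*$, and give $\sigma$ the weight $\prod_{k<n}\exp(-e^{0.6k/d}(m_k^\sigma)_-^2)$. By (2.3) and (2.5), with probability $1-e^{-cd}$ every itinerary of the ball has weight at least $e^{-Cd}$. By Markov's inequality, it suffices to bound the expected total weight by $e^{Cd}$.

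The two extensions of a sequence ending at $x$ multiply its weight by $1$ and by $\exp(-e^{0.6k/d}g^2)$. The second factor has mean at most $\min(1,e^{-0.3k/d}/r)$.

To handle small $r$, let $\Gamma(x)=\exp(\theta d(r_*^2-r^2))$. For either sign, $\Gamma(x^+)=\Gamma(x)e^{\theta(g^2-u^2)}$. By Cauchy–Schwarz, we can fix $\theta$ large and then $r_*<1$ small so that $\mathbb E\Gamma(x^+)\le\Gamma(x)/4$ for $r\le2r_*$. Scaling $x$ up decreases $\Gamma(x^+)$, so $\mathbb E\Gamma(x^+)\le e^{-cd}$ for $r>2r_*$. For $r\le r_*/2$ we have $\Gamma\ge2$, and the decrease in $\Gamma$ offsets the second extension.

Hence the sum over $\sigma$ of the weight times $1+\Gamma(x_k^\sigma)$ grows in expectation by a factor at most $1+Ce^{-0.3k/d}+e^{-cd}$ at step $k$. The product of these factors is at most $e^{Cd}$. ∎

*Proof of Theorem 1.2(a) and of almost sure convergence.*

**Step 1: reduction to a bounded ball.** Let $R_j=\sup_{\|x\|\le R}\|\Phi_{9jd}(x)\|$. By Lemma 2.3(i), $\|M_{9d}\|$ has $L^d$ norm at most $1/2$. By (2.1), any forced trajectory from the origin has norm at most $(d^{-1}\sum_{k<9d}b_k^2)^{1/2}$ after $9d$ steps. This variable has bounded $L^d$ norm by Bernstein's inequality. Independence of the blocks and (2.3) give
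$$\|R_{j+1}\|_{L^d}\le\tfrac12\|R_j\|_{L^d}+C.$$
After $\lceil\log_2R\rceil$ blocks, with probability $1-e^{-d}$, all iterates lie within a universal distance of $x^*$. We restart the clock and take $\bar x=x^*$.

**Step 2: the pieces stop splitting.** Let $n=Kd^2$, and let $\Sigma$ be the set of length-$n$ itineraries of this ball. It is $\mathcal F_n$-measurable, and we may assume $|\Sigma|\le e^{C_1d}$. Continue each $x_k^\sigma$, $\sigma\in\Sigma$, with natural signs for $k\ge n$.

With probability $1-e^{-cd}$, $b_{k-1}\ge e^{-k/10d}$ for all $k\ge n$. When this bound holds, $\|x_k^\sigma\|\ge d^{-1/2}e^{-k/10d}$, so
$$\mathbb P\big(|\langle a_k,x_k^\sigma\rangle|\le C\sqrt d\,e^{-k/3d}\mid\mathcal F_k\big)\le C'd\,e^{-k/5d}.$$
For $K$ large, a union bound excludes these events for all $\sigma\in\Sigma$ and $k\ge n$. By Lemma 2.3(i), the term $M_kh$ then never changes a sign after time $n$. Thus every point $x^*+h$ of the ball satisfies $\Phi_k(x^*+h)=x_k^\sigma+M_kh$ for all $k$, with a single $\sigma\in\Sigma$.

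**Step 3: every piece converges.** We have $\|x_n^\sigma\|^2\le1+n$. Lemma 3.1 with $\lambda'=1/4$ gives
$$\mathbb E[\Psi(x_k^\sigma)\mid\mathcal F_n]\le d^6e^{-(k-n)/4d}.$$
For $K'$ large, Markov's inequality and a union bound give $\Psi(x_k^\sigma)\le\frac14e^{-k/5d}$ for all $\sigma\in\Sigma$ and $k\ge K'd^2$, with probability $1-e^{-d}$. Since $\Psi(x+v)\le2\Psi(x)+2\|v\|^2$, part (a) follows.

Finally, let $\mathcal A$ be the event that convergence is uniform on every ball. Letting $R\to\infty$ in (a) gives $\mathbb P(\mathcal A)>0$. One step maps bounded sets to bounded sets, so $\mathcal A$ contains its own preimage under the shift of the data. Ergodicity gives $\mathbb P(\mathcal A)=1$. ∎

## 4 Weighted itineraries and proof of Theorem 1.3(a)

Let $\bar x$ and $\epsilon>0$ be as in Theorem 1.3, and fix an integer $L$. Define
$$\tau_k=\begin{cases}\tau e^{-k/2d},&k<Ld,\\ \tau e^{-0.3k/d},&k\ge Ld,\end{cases}\qquad f_k(t)=e^{-t^2/2\tau_k^2},\qquad\bar\tau_k=\mathbb Ef_k(\zeta).$$
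Then $\bar\tau_k\le\tau_k$, and $\bar\tau_k=(1+o(1))\tau_k$ uniformly in $k$. With $\hat m_k^\sigma=m_k^\sigma/\|x_k^\sigma\|$, put
$$W_n^\sigma=\prod_{k<n}f_k\big((\hat m_k^\sigma)_-\big),\qquad Z_n=\sum_{\sigma\in\{\pm1\}^n}W_n^\sigma,\qquad H_n=\sum_{k<n}\log(1+\bar\tau_k).$$

Let $\mathbb Q$ be the law under which, given the past, $(a_k,\sigma_k)$ has density $f_k((\hat m_k)_-)/(1+\bar\tau_k)$ with respect to the product of the uniform and counting measures. For any nonnegative function $X$ of the first $n$ steps,
$$\mathbb E\sum_\sigma W_n^\sigma X(\sigma)=e^{H_n}\,\mathbb E_{\mathbb Q}X. \tag{4.1}$$
By rotation invariance, the $\hat m_k$ are independent under $\mathbb Q$.

Call a sequence of length $n$ *$\eta$-regular* if $|y(x_k^\sigma)|\le\eta$ for all $k\le n$, and at most $2\eta Ld$ indices $k<\min(n,Ld)$ have $\hat m_k^\sigma\le\eta$.

**Lemma 4.1 (Regularity).** *Fix $L$ and $\eta\le1/4$, and start from any point with $|y|\le\eta/2$. The following hold under $\mathbb Q$, and also for the true dynamics.*

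*(i) The first $d^3$ steps are $\eta$-regular with probability $1-e^{-cd}$.*

*(ii) If $|\xi_0|+t\le c\sqrt d$, then $\max_{k\le Ld}|\xi_k|\le C(|\xi_0|+t)$ with probability at least $1-2e^{-ct^2}-e^{-cd}$.*

The proof is in Appendix D. Since $H_n=O(\Lambda)=o(d)$, it follows from (4.1) that
$$\text{the irregular sequences of lengths }n\le d^3\text{ have expected total weight at most }e^{-cd}. \tag{4.2}$$

*Proof of Theorem 1.3(a).* Enlarging $\epsilon$ so that $\Lambda\ge1$ changes $T_\epsilon$ by a factor $1+o(1)$. Fix a small $\delta_1>0$. Choose $L$ so that $\sum_k\tau_k\le(2+\delta_1)\Lambda$ and the factor $Ce^{-L/15}$ in (2.5) is at most $\delta_1$. Take $\kappa$ from Lemma 2.3(ii) for $(L,\delta_1)$, and let $\eta=\min(\delta_1,\kappa/4L)$. W.h.p. the events of Lemma 2.3 hold, and every irregular sequence of length at most $d^3$ has weight at most $e^{-cd}$.

Let $\sigma$ be the itinerary of $\bar x+h$, where $\|h\|\le\epsilon$. If its prefix of length $n-1$ is regular, then (2.3) and (2.5) give $-\log W_n^\sigma\le C\Lambda=o(d)$. So the prefix of length $n$ is regular too. By induction this holds for all $n\le d^3$.

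In particular, at most $\kappa d$ margins before time $Ld$ are negative. Over those indices, Lemma 2.3(ii) and duality give $\sum\langle\hat w_k,h\rangle^2\le(1+\delta_1)^2\epsilon^2$. Using (2.5) for the later indices, we obtain
$$-\log W_n^\sigma\le\frac{d\epsilon^2}{2\tau^2}\cdot\frac{(1+\delta_1)^2+\delta_1}{1-\eta}\le(1+5\delta_1)\Lambda. \tag{4.3}$$

Now let
$$X_n=Z_n+e^{\lambda'n/d}\sum_{\sigma\text{ regular}}W_n^\sigma V(x_n^\sigma).$$
Then $X_0\le C$, and Lemma 3.1 gives
$$\mathbb E[X_{n+1}\mid\mathcal F_n]\le\exp\big((1+o(1))\tau_n+C\tau_ne^{\lambda n/d}/d\big)X_n .$$
Because $\lambda<0.3$, the exponents sum to at most $(2+2\delta_1)\Lambda$. By the supermartingale inequality, w.h.p. $\sup_nX_n\le e^{(2+2\delta_1)\Lambda}\log d$.

Combining this with (4.3), (2.3) and Lemma 3.1(i), we get for all $\|h\|\le\epsilon$ and $n\le d^3$
$$\Psi(\Phi_n(\bar x+h))\le C\sqrt d\,\log d\cdot e^{(3+7\delta_1)\Lambda-\lambda'n/d}+2\epsilon^2 .$$
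If $\delta_1$ and $\lambda-\lambda'$ are small enough, this is $o(1)$ for $n\ge(1+\delta)T_\epsilon$. Theorem 1.2(a) covers $n>d^3$. ∎

## 5 Phase 1: Shattering the ball

**Definition 5.1.** Points $x^1,\dots,x^N$ form a *$(B,\delta,\eta)$-crowd* if $N\le e^{\eta d}$, each point has $|y|\le\eta$ and $\xi^2\le\eta\log N$, and
$$\sum_{i,j}e^{-BdG(x^i,x^j)}\le N^{1+\delta}.$$

Thus a crowd lies near the equator and has few nearly collinear pairs. Below, $B_0$ is a large universal constant.

**Theorem 5.2 (Outcome of Phase 1).** *In the setting of Theorem 1.3, suppose $\Lambda\to\infty$. For each $\delta\in(0,1)$ there are $L$ and $B\ge B_0$ such that, for every fixed $\eta>0$, the following holds w.h.p. There are $N$ points within $\epsilon$ of $\bar x$, with $(3-\delta)\Lambda\le\log N\le3\Lambda$, whose iterates satisfy $|s|\le\eta$ up to time $Ld$ and form a $(B,\delta,\eta)$-crowd at that time.*

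The main estimate says that nearly collinear pairs proliferate hardly faster than single trajectories do.

**Lemma 5.3 (Repulsion).** *Fix $B\ge B_0$, and let $x,x'\in\mathcal E(1/B)$ have $G\le B^{-4}$. For $t\in[0,1]$, let $f(z)=e^{-z^2/2t^2}$, read as $\mathbf 1_{\{z=0\}}$ when $t=0$. Then, with $C$ universal,*
$$\mathbb E\sum_{\sigma,\sigma'=\pm1}\sqrt{f((\sigma g/r)_-)\,f((\sigma'g'/r')_-)}\;e^{-Bd(G^+-G)}\le1+(1+CB^{-1/8})\,t .$$
*When $t=0$, the left side is at most $1-\sqrt G/5$.*

*Proof.* Replacing $(x',\sigma')$ by $(-x',-\sigma')$ if necessary, assume $q\ge0$. Then $\|x+x'\|\ge1$, and (2.2) gives
$$d(G^+-G)\ge-G\|\Pi a\|^2+u^2\big(1-\|\Pi a\|^2/d\big)\mathbf 1_{\sigma\ne\sigma'} .$$
Omitting the first term changes the expectation by at most $4\,\mathbb E(e^{BG\|\Pi a\|^2}-1)\le CBG\le C\phi/B$.

Write $\zeta=g/r$, $\zeta'=g'/r'$ and $\chi=2\sqrt{f(\zeta)}+2\sqrt{f(\zeta')}$. Let $w_=$ and $w_{\ne}$ be the sums of the square-root weights over equal and unequal signs. Almost surely,
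$$w_=\le\mathbf 1_{\zeta\zeta'>0}+\chi,\qquad w_{\ne}\le\mathbf 1_{\zeta\zeta'<0}+\chi .$$
The AM–GM inequality also gives $w_=\le1+\frac12(f(\zeta)+f(\zeta'))$. Since $\mathbb P(\zeta\zeta'<0)=\phi/\pi$,
$$\mathbb Ew_=\le1+\min(t,\,Ct-\phi/\pi),\qquad \mathbb Ew_{\ne}\le C(\phi+t).$$

We split the contribution of unequal signs into three parts.

- The event $\|\Pi a\|>B^{1/8}$ contributes at most $CB^{-1/8}(\phi+t)$, by rotation invariance and the density bound.
- On the event $\|\Pi a\|\le B^{1/8}$, $|u|\le B^{-1/4}$, the inequality $\zeta\zeta'<0$ forces $|\zeta|\le\phi B^{1/8}$. The pairs $(\zeta,u)$ and $(\zeta',u)$ have bounded densities, so this event also contributes at most $CB^{-1/8}(\phi+t)$.
- Elsewhere, the exponential factor is at most $e^{-\sqrt B/2}$.

Altogether, the expectation is at most
$$1+\min(t,\,Ct-\phi/\pi)+CB^{-1/8}(\phi+t).$$
Use the first term of the minimum when $\phi$ is at most a large constant times $t$, and the second otherwise. Both claims follow. ∎

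*Proof of Theorem 5.2.* Choose $L$ with $e^{-L/2}\le\delta/10$, and put $\delta_1=e^{-L/2}/20$ and $n=Ld$. Then
$$H:=H_n=2(1-20\delta_1+o(1))\Lambda .$$
Choose $B$ so that $CB^{-1/8}\le\delta_1$ in Lemma 5.3, and take $\kappa$ from Lemma 2.3(ii) for $(L,\delta_1)$. We may assume $\eta\le\min(1/B,\delta_1,\kappa/4L)$. It suffices to produce a $(2B,\delta,2\eta)$-crowd.

Call a sequence *tame* if it is $\eta$-regular and its forced trajectory stays in $\mathcal E(\eta)$. By Lemma 4.1 and (4.1), the other sequences of lengths at most $n$ have expected total weight at most $e^{-cd}$.

**Step 1: close pairs are rare.** Summing over pairs of tame sequences of length $k$, let
$$S_k=\sum\sqrt{W_k^\sigma W_k^{\sigma'}}\;e^{-BdG(x_k^\sigma,x_k^{\sigma'})}.$$
If $G>B^{-4}$, then (2.2) gives $\mathbb Ee^{-BdG^+}\le e^{-cd}$. Together with Lemma 5.3, this yields
$$\mathbb E[S_{k+1}\mid\mathcal F_k]\le(1+(1+\delta_1)\tau_k)S_k+e^{-cd}\Big(\sum_\sigma\sqrt{W_k^\sigma}\Big)^2 .$$
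At each step, $\sum_\sigma\sqrt{W_k^\sigma}$ is multiplied by a factor in $[1,2]$ with conditional mean at most $1+\sqrt2\tau_k$. Its second moment is therefore $e^{O(\Lambda)}=e^{o(d)}$. Hence
$$\mathbb ES_k\le2e^{(1+2\delta_1)H_k}\qquad(k\le n). \tag{5.1}$$

**Step 2: the total weight is close to its mean on the logarithmic scale.** Let $\rho_k(\sigma)=W_k^\sigma/Z_k$, and
$$\Delta_k=\frac{Z_{k+1}}{Z_k}-1=\sum_\sigma\rho_k(\sigma)\,f_k\Big(\frac{\langle a_k,x_k^\sigma\rangle}{\|x_k^\sigma\|}\Big)\in[0,1].$$
This variable has conditional mean $\bar\tau_k$ and conditional variance at most $\tau_k$. By Doob's inequality, w.h.p. $\sum_{j<k}\Delta_j=H_k+o(\Lambda)$ uniformly in $k\le n$. Since $\log(1+\Delta)\ge\Delta\log2$ on $[0,1]$, on this event
$$Z_k\ge e^{0.69H_k-o(\Lambda)}. \tag{5.2}$$

We now improve the constant $0.69$ to $1$. For two directions at angle $\phi$,
$$\mathbb Ef_k(\zeta)f_k(\zeta')\le\min(\tau_k,\,C\tau_k^2/\sin\phi).$$
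Thus $\mathbb E[\Delta_k^2\mid\mathcal F_k]\le\tau_k(I_k+C\tau^{1/3})$, where $I_k=\rho_k^{\otimes2}(\sin\phi\le\tau^{2/3})$.

A tame pair counted by $I_k$ has $BdG\le2Bd\tau^{4/3}=o(\Lambda)$. As $Z_k\ge1$, it follows that $I_k$ is at most $e^{o(\Lambda)}S_k/Z_k^2$ plus twice the weight of the non-tame sequences. By (5.1), (5.2) and $I_k\le1$,
$$\mathbb EI_k\le o(1)+2e^{-0.3H_k+o(\Lambda)} .$$
For every fixed $\theta>0$, this tends to zero uniformly in $\theta d\le k\le n$. Therefore $\mathbb E\sum_{k<n}\Delta_k^2=o(\Lambda)$. Using $\log(1+\Delta)\ge\Delta-\Delta^2/2$, we conclude that w.h.p.
$$\log Z_n\ge H-o(\Lambda). \tag{5.3}$$

**Step 3: from weight to cardinality.** For fixed $t<1$,
$$\mathbb E_{\mathbb Q}W_n^{-t}=\prod_{k<n}\frac{1+\mathbb Ef_k(\zeta)^{1-t}}{1+\bar\tau_k}=\exp\big(((1-t)^{-1/2}-1+o(1))H\big).$$
Chernoff's bound gives $\mathbb Q(|\log W_n+H/2|>\delta_1H)\le e^{-c\Lambda}$.

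Let $\Sigma$ consist of the tame sequences with $|\log W_n^\sigma+H/2|\le\delta_1H$ and $\max_{k\le n}\xi(x_k^\sigma)^2\le\eta\Lambda$. By Lemma 4.1(ii) and (4.1), its complement has expected weight at most $e^{H-c\Lambda}$. By (5.3), w.h.p. $\Sigma$ has weight at least $e^{(1-\delta_1)H}$, and hence at least
$$N=\lceil e^{(3/2-2\delta_1)H}\rceil$$
elements. This $N$ lies in the required range, and we keep exactly $N$ elements. By (5.1), w.h.p.
$$\sum_{\sigma,\sigma'\in\Sigma}e^{-BdG(x_n^\sigma,x_n^{\sigma'})}\le e^{(1/2+\delta_1)H}S_n\le e^{(3/2+4\delta_1)H}. \tag{5.4}$$

**Step 4: every $\sigma\in\Sigma$ is an itinerary of the ball.** Let $\tilde m_k=e^{k/2d}m_k^\sigma/\sqrt d$ for $k<n$. Then
$$\|\tilde m_-\|^2\le(1+\eta)\frac{2\tau^2}d(-\log W_n^\sigma)\le(1-16\delta_1)\epsilon^2 .$$
Subtract a sufficiently small positive number from every $\tilde m_k$. We still have $\|\tilde m_-\|\le(1-\delta_1)\epsilon$.

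Let $h$ minimize $\|\mu\|^2$ over $\|h\|\le\epsilon$, where $\mu_k=(\tilde m_k+\sigma_k\langle\hat w_k,h\rangle)_-$. Suppose $\mu\ne0$. If $\mu_k>0$, then either $\hat m_k^\sigma\le\eta$ or $|\langle w_k,h\rangle|\ge\eta/2$. By regularity and (2.4), $\mu$ has at most $2\eta Ld+4d\epsilon^2/\eta^2\le\kappa d$ nonzero entries.

By Lemma 2.3(ii), the vector $p=\sum_k\mu_k\sigma_k\hat w_k$ has norm at least $(1-\delta_1)\|\mu\|>0$. The objective has gradient $-2p$, so optimality forces $h=\epsilon p/\|p\|$. But then
$$-\|\mu\|^2=\langle\mu,\tilde m\rangle+\epsilon\|p\|\ge\|\mu\|\big((1-\delta_1)\epsilon-\|\tilde m_-\|\big)\ge0,$$
a contradiction. Hence $\mu=0$. The inequalities in (2.3) are therefore strict, and $\bar x+h$ has itinerary $\sigma$.

**Step 5: conclusion.** Up to time $n$, the true iterates are within $\epsilon$ of the forced ones. This changes $y$ by $o(1)$, $\xi$ by at most $\sqrt d\,\epsilon=o(\sqrt\Lambda)$, and $\sqrt G$ by $O(\epsilon)$. So $2BdG$ for a true pair is at least $BdG-o(\Lambda)$ for the corresponding forced pair. By (5.4), the true iterates form a $(2B,\delta,2\eta)$-crowd. Along the way they satisfy $s^2=O(\Lambda/d)=o(1)$. ∎

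## 6 Phases 2 and 3: Separation and survival

From now on, all signs are natural.

**Theorem 6.1 (Lifetime of a crowd).** *Fix $\delta\le1/20$ and $B\ge B_0$. There are $\eta,c>0$ such that, for every $(B,\delta,\eta)$-crowd with $N$ large, there is a deterministic time*
$$n\ge(1-6\delta)\frac d\lambda\log N$$
*with the following property. With probability at least $1-N^{-c}$, some member stays in $\mathcal E(\delta)$ up to time $n$ and has $\xi_n^2\le6\log N$.*

**Lemma 6.2 (Separation).** *Fix $B\ge B_0$ and $\alpha\in(0,1/4)$. There are $\eta_1\le\alpha$ and $L_1$ such that the following hold for two runs, where $\nu$ is the first time either is outside $\mathcal E(\eta_1)$.*

*(i) $\mathbb P(\nu>L_1d,\ |q_{L_1d}|>\alpha/2)\le2e^{-BdG_0}+e^{-cd}$.*

*(ii) If $|q_0|\le\alpha/2$, then with probability $1-e^{-cd}$, $|q_k|\le\alpha$ for all $k\le\min(\nu,d^3)$.*

*Proof.* In (i) we may assume $G_0\ge1/(2Bd)$, since otherwise the bound is trivial. Put $G_*=(2B)^{-4}$. By Lemma 5.3, applied with $2B$ and $t=0$,
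$$\exp\Big(-2BdG_k+\frac15\sum_{j<k}\sqrt{G_j}\Big)$$
is a supermartingale until time $\nu$ or until $G_k>G_*$. With probability at least $1-e^{-BdG_0}$ it stays below $e^{-BdG_0}$, which means
$$G_k\ge A_k:=\frac{G_0}2+\frac1{10Bd}\sum_{j<k}\sqrt{G_j}.$$
Then $\sqrt{A_{k+1}}\ge\sqrt{A_k}+1/(30Bd)$. So, unless $\nu$ comes first, $G_k$ exceeds $G_*$ within $d$ steps. At that time $|q|\le1-G_*/4$, provided $\eta_1$ is small.

The function $\frac2\pi\arcsin q-q$ is bounded above by a negative constant on $[\alpha/4,1-G_*/8]$. For small $\eta_1$, Lemma 2.2 lets us apply Lemma D.1 to $q$ and to $-q$, with $\omega=\min(\alpha/4,G_*/8)$. This completes (i) and also gives (ii). ∎

The next lemma replaces independence of the runs. It needs only pairwise near-orthogonality, however many points there are.

**Lemma 6.3 (Survival).** *Fix $\delta\le1/20$, and let $\gamma=(1+\delta)\lambda/\varsigma^2$ and $\psi(x)=e^{-\gamma\xi^2}$. The following holds for all small enough $\alpha>0$. Suppose $x^1,\dots,x^N\in\mathcal E(\alpha)$ have pairwise $|q|\le\alpha$, and $U=A+\sum_i\psi(x^i)\ge1/\alpha$ for a constant $A\ge0$. Then its value $U^+$ after one step satisfies*
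$$\mathbb E[U/U^+]\le1+(1+2\delta)\lambda/d .$$

*Proof.* Let $\rho_i=\psi(x^i)/U\le\alpha$ and $\Theta=\sum_i\rho_is_i^2\le\alpha^2$. By (2.1),
$$\frac{U^+}U=1+\Delta,\qquad\Delta=\sum_i\rho_i(D_i-1),\qquad D_i=\exp(-2\gamma s_i\beta_i-\gamma\beta_i^2/d).$$
The inequality $e^t\ge1+t+t^2/2+t^3/6$ and Lemma 2.2 give
$$\mathbb E\Delta\ge2\gamma(\gamma\varsigma^2-\lambda)\Theta-\gamma\varsigma^2/d-o_\alpha(\Theta+1/d).$$

The $\beta_i$ are uniformly subexponential, so $\|D_i-1+2\gamma s_i\beta_i\|_{L^6}\le C(s_i^2+1/d)$. It follows that $\|\Delta\|_{L^6}\le C(\sqrt\Theta+1/d)$, and that
$$\mathbb E\Delta^2\le C\sum_{i,j}\rho_i\rho_j|s_is_j|\,|\mathbb E\beta_i\beta_j|+C(\Theta+1/d)^2\le o_\alpha(\Theta+1/d).$$
The last step uses $\rho_i\le\alpha$ on the diagonal and $\mathbb E\beta_i\beta_j=o_\alpha$ off it.

We have $\gamma<0.2$ and $|\beta_i|\le\max(u^2,g_i^2)\le(1+\alpha)d$. Thus $D_i^{-2}\le\exp((0.4+C\alpha)\max(u^2,g_i^2))$, which has bounded mean. Jensen's inequality gives $\mathbb E(1+\Delta)^{-2}\le C$, so
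$$\mathbb E\frac{|\Delta|^3}{1+\Delta}\le C\|\Delta\|_{L^6}^3\le o_\alpha(\Theta+1/d).$$
Inserting these bounds into $\frac1{1+\Delta}=1-\Delta+\Delta^2-\frac{\Delta^3}{1+\Delta}$ yields
$$\mathbb E[U/U^+]\le1-(2\gamma\delta\lambda-o_\alpha)\Theta+\big((1+\delta)\lambda+o_\alpha\big)/d .$$
The claim follows for small $\alpha$. ∎

*Proof of Theorem 6.1.* Take $\alpha\le\delta$ from Lemma 6.3, and then $\eta_1,L_1$ from Lemma 6.2. We choose $\eta$ last. Since $N\le e^{\eta d}$, the events of probability $e^{-cd}$ in these lemmas and in Lemma 4.1 can be excluded for all members and pairs at once. In particular, we may assume that $|y|\le\eta_1$ for every member up to time $d^3$.

**Phase 2.** By Lemma 4.1(ii) and Markov's inequality, with probability $1-N^{-c}$ at least half of the members satisfy $\xi_k^2\le\delta\log N$ for all $k\le L_1d$. These members stay in $\mathcal E(\eta_1)$.

By Lemma 6.2(i) and Definition 5.1, with probability $1-3N^{-\delta}$ at most $N^{1+2\delta}$ ordered pairs of them, including the diagonal, have $|q|>\alpha/2$ at time $L_1d$. Turán's theorem gives a subfamily of at least $N^{1-2\delta}/4$ members with pairwise $|q|\le\alpha/2$. We discard the others.

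**Phase 3.** Freeze each remaining member when it first has $|s|>\eta_1$. Let $U_k$ be the sum of $\psi$ over the subfamily. Then $U_{L_1d}\ge N^{1-3\delta}$, and the frozen members contribute at most $Ne^{-\gamma\eta_1^2d}\le1$.

Stop when some member has $|y|>\eta_1$, when two unfrozen members have $|q|>\alpha$, or when $U_k<1/\alpha$. Until then, Lemma 6.3 shows that
$$e^{-(1+2\delta)\lambda(k-L_1d)/d}/U_k$$
is a supermartingale. Put $n=L_1d+\lceil(1-6\delta)\frac d\lambda\log N\rceil$. Stopping by time $n$ for either of the first two reasons has probability at most $e^{-cd}$, by Lemmas 4.1(i) and 6.2(ii). Stopping for the third has probability at most
$$C\alpha^{-1}N^{(1+2\delta)(1-6\delta)-(1-3\delta)}\le C\alpha^{-1}N^{-\delta}.$$
Otherwise $U_n\ge2$, so some unfrozen member has $\psi\ge1/N$. For this member, $\xi_n^2\le\gamma^{-1}\log N\le6\log N$. ∎

## 7 Phase 4 and proof of the lower bounds

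**Lemma 7.1 (Duration of Phase 4).** *Fix $\delta\in(0,1)$, and then a small enough $\eta>0$. A run started with $|y|\le\eta/2$ and $\xi^2\le\log^3d$ stays in $\mathcal E(\eta)$ for $(1-\delta)\frac d{2\lambda}\log d$ steps w.h.p.*

*Proof.* Lemma 4.1(i) controls $y$. In $\mathcal E(\eta)$, Lemma 2.2 gives
$$\mathbb E[(\xi^+)^2+10]\le\big(1+2(1+\delta)\lambda/d\big)(\xi^2+10).$$
By the supermartingale inequality, the probability of leaving through $\xi^2>\eta^2d$ in the stated time is at most $(\log^3d+10)\,d^{1-\delta^2}/(\eta^2d)$, which tends to zero. ∎

*Proof of Theorem 1.2(b).* For small $c>0$, there are $N=\lfloor e^{cd}\rfloor$ unit vectors orthogonal to $x^*$ with pairwise $|q|\le1/2$. They form a $(B_0,0.01,\eta)$-crowd, with $\eta$ as in Theorem 6.1, and that theorem gives the claim. ∎

*Proof of Theorem 1.3(b).* By passing to subsequences, it suffices to consider three cases.

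If $\Lambda\le\sqrt{\log d}$, then $T_\epsilon=(1+o(1))\frac d{2\lambda}\log d$. We apply Lemma 7.1, with $\delta/2$, to $\bar x$ itself.

In the other two cases, fix $\delta'$ much smaller than $\delta$ and than the $\eta$ of Lemma 7.1. Apply Theorem 5.2 with $\delta'$, condition on $\mathcal F_{Ld}$, and apply Theorem 6.1. W.h.p. some point of the ball keeps $|s|\le\delta'$ for at least
$$(1-6\delta')(3-\delta')\,d\Lambda/\lambda$$
steps, and ends in $\mathcal E(\delta')$ with $\xi^2\le18\Lambda$.

If $\Lambda\ge\log^2d$, this already exceeds $(1-\delta)T_\epsilon$.

If $\sqrt{\log d}<\Lambda<\log^2d$, condition on the data so far and apply Lemma 7.1 to this survivor. This adds $(1-\delta/2)\frac d{2\lambda}\log d$ steps, and the total again exceeds $(1-\delta)T_\epsilon$. ∎

## 8 Conclusion and discussion

For a smooth loss, some starting points are always caught between $x^*$ and $-x^*$. For the amplitude loss, a ball of starting points behaves like a finite list of independent runs, and the logarithm of the length of that list determines the delay.

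### 8.1 Balls of constant radius

For fixed radius we do not obtain an exact constant. A positive fraction of the signs can then be reversed, so Lemma 2.3(ii) no longer determines the cost of an itinerary.

### 8.2 Complex signals

In complex phase retrieval, signs become phases and the itineraries form a continuum. We do not know whether convergence from all initializations persists.

## Appendix A: State space calculations

*Proof of Lemma 2.1.* Let $P=I-aa^{\mathsf T}/d$. The decomposition $x^+=Px+\sigma|u|a/d$ is orthogonal, which gives (2.1). Likewise,
$$x^+\wedge x'^+=Px\wedge Px'+\frac{|u|}d\,P(\sigma'x-\sigma x')\wedge a$$
is an orthogonal sum. The first term has squared norm $G(1-\|\Pi a\|^2/d)$. For the second, use $\|Pv\|^2\ge(1-\|\Pi a\|^2/d)\|v\|^2$ for $v$ in the range of $\Pi$. ∎

*Proof of Lemma 2.2.* By [17, Lemma 2.2], $\mathbb E\beta=1-s-\frac1\pi(2\theta-\sin2\theta)$, where $\theta=\arccos(s/r)$. This is the stated formula, and $F'(0)=4/\pi$ gives the first asymptotic.

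For the others, take any sequence with $\eta\to0$, $d\to\infty$ and $q\to q_\infty$. Then $(u,g,g')$ converges to a Gaussian vector with unit variances, in which $u$ is independent of $(g,g')$ and $\mathbb Egg'=q_\infty$. All the variables involved are uniformly integrable. In the limit,
$$\mathbb Eu^2(|u|-|g|)^2=4-\frac8\pi,\qquad\mathbb Eu^2\operatorname{sign}(gg')=\frac2\pi\arcsin q_\infty .$$
If $q_\infty=0$, then $\mathbb E\beta\beta'=0$ because $\beta$ is odd in $g$. ∎

## Appendix B: Products of projections

*Proof of Lemma 2.3.* (i) For a fixed unit vector $e$, rotation invariance gives
$$\mathbb E\|M_ke\|^d=\big(\mathbb E(1-\zeta^2/d)^{d/2}\big)^k\le\big(\mathbb Ee^{-\zeta^2/2}\big)^k\le e^{-0.34k},$$
since $\mathbb Ee^{-\zeta^2/2}\to2^{-1/2}$. A $\frac12$-net of size $5^d$ gives the moment bound. Markov's inequality, summed over $k$, gives the bound on $\|M_k\|$. To obtain (2.5), apply (2.4) on each block $jd\le k<(j+1)d$ and sum over $j\ge L$.

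(ii) Fix $\mu$. Put $p_{Ld}=0$ and $p_k=\mu_ke^{k/2d}a_k/\sqrt d+P_kp_{k+1}$, so that $p_0=\sum_k\mu_k\hat w_k$. The two summands in $p_k$ are orthogonal, and $p_{k+1}$ is independent of $a_k$. Hence
$$\|p_0\|^2=\sum_k\mu_k^2\,e^{k/d}\prod_{j<k}(1-\zeta_j^2/d),$$
where the $\zeta_j$ are independent copies of $\zeta$. By Bernstein's inequality, all the coefficients of the $\mu_k^2$ lie within $\delta/2$ of $1$ with probability $1-e^{-cd}$, where $c=c(L,\delta)$.

As in [2], take a union bound over supports of size $\lfloor\kappa d\rfloor$, and over a $\frac14$-net of unit vectors on each support. For small $\kappa$, there are at most $e^{cd/2}$ such vectors. ∎

## Appendix C: The Lyapunov function

*Proof of Lemma 3.1.* Fix $p\in(\lambda'/\lambda,1)$. Let $v$ be the convolution of $|\cdot|^{-p}$ with the centered Gaussian density of variance $\varsigma^2/2\lambda$. It is even and decreasing on $[0,\infty)$. It satisfies $v(\xi)\asymp(1+|\xi|)^{-p}$ and $|v^{(j)}(\xi)|\le C(1+|\xi|)^{-p-j}$ for $j\le3$. In particular, $|v^{(j)}(\xi+t)|\le Cv(\xi)(1+|t|)$. Homogeneity and the heat equation give
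$$\lambda\xi v'+\tfrac12\varsigma^2v''=-p\lambda v. \tag{C.1}$$
Define
$$z=r^2-s^2,\qquad V=z\,v(\xi)+\sqrt d\,y^2 .$$
We have $z\le\Psi$ and
$$\Psi\cdot(r^2+1+2|s|)=y^2+4z. \tag{C.2}$$
Since $c\,d^{-1/2}/(1+r)\le v(\xi)\le C$, part (i) follows.

For (ii), we first note that
$$F(t)\ge t+\lambda t(1-t^2)\qquad(0\le t\le1). \tag{C.3}$$
Indeed, the difference vanishes at both endpoints. Its derivative is $t^2\big(3\lambda-\frac{4/\pi}{1+\sqrt{1-t^2}}\big)$, which changes sign once, from positive to negative.

Write $\Delta$ for one-step increments. With the natural sign, the residual $e=\sigma|u|-g$ satisfies $|e|\le\min_\pm|\langle a,x\pm x^*\rangle|$. We have
$$\Delta z=\frac{2e\langle a,x-sx^*\rangle}d+\frac{e^2(d-u^2)}{d^2},\qquad\Delta\xi=\frac{eu}{\sqrt d}.$$
Thus $\|\Delta z\|_{L^2}\le C\Psi/d$ and $\|\Delta\xi\|_{L^4}\le C\sqrt{\Psi/d}$. By (2.1) and (C.2),
$$d\,\mathbb E\Delta(\sqrt d\,y^2)\le-2\sqrt d\,y^2+C(y^2+z)/\sqrt d. \tag{C.4}$$

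**Case 1: $y^2\ge d^{-1/4}z$.** Since $v'(\xi)F(s/r)\le0$, we have $d\,v'(\xi)\mathbb E\Delta\xi\le|\xi v'(\xi)|\le C$. As $v$ and $v''$ are bounded,
$$d\,\mathbb E\Delta(zv)\le C(\Psi+z+z\Psi)\le C(y^2+z)\le Cd^{1/4}y^2 .$$
In this case $V=(1+o(1))\sqrt d\,y^2$, so (C.4) gives $d\,\mathbb E\Delta V\le-V$.

**Case 2: $y^2<d^{-1/4}z$.** Since $z\le1+y$, we have $r=1+o(1)$ and $\Psi\le Cz$. Put $t=s/r$. By (2.1) and (C.3),
$$d\,\mathbb E\Delta z\le1-r^2-2s\,\mathbb E\beta\le(1-r)^2-\frac{2(r-1)}rz-\frac{2\lambda t^2}rz=(-2\lambda t^2+o(1))z .$$
Taylor's formula gives
$$d\,\mathbb E\Delta v=\sqrt d\,v'\,\mathbb E\beta+\tfrac12v''\,\mathbb E\beta^2+o(v).$$
By (C.3), the first term is at most $\lambda(1-t^2)\xi v'+o(v)$. The second equals $\frac12(1-t^2)\varsigma^2v''+o(v)$. This follows from Lemma 2.2 when $|s|\le d^{-1/4}$, and from $v''=o(v)$ otherwise. By (C.1),
$$d\,\mathbb E\Delta v\le(-p\lambda(1-t^2)+o(1))v .$$
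The cross term satisfies $d\,\mathbb E|\Delta z\,\Delta v|\le Czv/\sqrt d$. Hence $d\,\mathbb E\Delta(zv)\le(-p\lambda+o(1))zv$. The error term in (C.4) is $o(zv)$, because $v\ge cd^{-p/2}$. This proves (ii).

For (iii), reweight the law of $a$ by $e^{-(g/r)^2/2t^2}$, where $t$ is now the parameter in the statement. The normalizing constant is at most $t$. Under the new law $|g|$ is stochastically smaller, and given $g$, the rest of $a$ is uniform on a sphere of radius at most $\sqrt d$. So the marginals of $a$ still have bounded moments.

For $r\le2$, this gives $\|\Delta z\|_{L^2},\|\Delta y\|_{L^2}\le C/d$ and $\|\Delta\xi\|_{L^4}\le C/\sqrt d$. The new mean of $z^+v(\xi^+)$ is therefore at most $(1+Cd^{-1/2})zv+C/d$. The inequality $(y^+)^2\le(1+d^{-1/2})y^2+2\sqrt d\,(\Delta y)^2$ handles the other term of $V$. ∎

## Appendix D: Concentration inequalities

**Lemma D.1 (Following a drift).** *Fix $K,\kappa,\omega>0$. Let $X_k$ be adapted and let $\nu$ be a stopping time. Suppose that for $k<\nu$ the variable $d(X_{k+1}-X_k)$ has conditional subexponential norm at most $K$, and has conditional mean at most $-\kappa$ whenever $X_k\in[\ell,\ell']$. If $\max(X_0,\ell)+\omega\le\ell'$, then with probability $1-e^{-cd}$,*
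$$X_k\le\max(\ell,\,X_0-\kappa k/2d)+\omega\qquad\text{for all }k\le\min(\nu,d^3).$$

*Proof.* Let $Y$ be the martingale part of $X$, stopped at $\nu$. By the exponential moment bound and a union bound, with probability $1-e^{-cd}$ all increments of $X$ before $\min(\nu,d^3)$ are at most $\omega/2$, and
$$Y_k-Y_j\le\omega/2+\kappa(k-j)/2d\qquad(j\le k\le d^3).$$
Suppose $k$ is the first violation. Then $X\le\ell'$ before time $k$. Let $j$ be the least index such that $X\ge\ell$ on $[j,k]$. We get $X_k\le X_j-\kappa(k-j)/2d+\omega/2$. Either $j=0$ or $X_j\le\ell+\omega/2$, and in both cases the claimed bound holds at $k$, a contradiction. ∎

*Proof of Lemma 4.1.* The true dynamics is the case $\tau_k=0$, so we work under $\mathbb Q$. The conditional law of $a_k$ has density at most $2$, and it is within total variation $\tau=o(1)$ of uniform. While $|y|\le1$, the variables $u^2-g^2$ and $\beta$ are therefore uniformly subexponential, and $\mathbb E_{\mathbb Q}(u^2-g^2)=-y+o(1)$.

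Lemma D.1, applied to $\pm y$ with $\ell=\omega=\eta/2$, gives the bound on $y$. The events $\{\hat m_k\le\eta\}$ are independent, and each has probability at most $\tau+0.8\eta\le\eta$. Chernoff's inequality completes (i).

For (ii), let $t_0=s/r$, and write $g=r\zeta_1$ and $u=t_0\zeta_1+\sqrt{1-t_0^2}\,\zeta_2$ for orthonormal coordinates $\zeta_1,\zeta_2$ of $a$. The law of $(\zeta_1,\zeta_2,\sigma)$ under $\mathbb Q$ does not depend on $x$, and it is invariant under $\zeta_2\mapsto-\zeta_2$. On $\mathcal E(1/4)$, the mean of $\beta$ is thus Lipschitz in $t_0$ and vanishes at $t_0=0$. Hence $|\mathbb E_{\mathbb Q}\Delta\xi|\le C|\xi|/d$ there.

Stop the process when it leaves $\mathcal E(1/4)$. The martingale part of $\xi$ has increments of subexponential norm $C/\sqrt d$. By the maximal Bernstein inequality (see [17, Lemma 3.2]), it stays within $t$ of zero for $Ld$ steps with probability at least $1-2e^{-ct^2}$. Gronwall's inequality then gives $|\xi_k|\le e^{CL}(|\xi_0|+t)$. If $|\xi_0|+t\le c\sqrt d$, this bound and part (i) show that the process has not been stopped. ∎
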